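# A doubly exponential law for removing drift with $k$ curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A drifting data stream can be decomposed by subtracting from each sample the current value of one of $k$ curves, so that the remainder becomes as independent of time as possible. Hinder, Artelt and Hammer proposed a method of this kind for mixtures of moving Gaussians. We determine how far it can be improved. For drifting densities on a cube that are bounded above and below, the least drift that $k$ curves can leave is $\exp(-\exp(\Theta(k)))$ in the worst case. The upper bound needs no smoothness. The lower bound holds for one process with a single change point, for all $k$ at once. If the densities are $\alpha$-Hölder with constant $H$, the drift can be removed exactly, and the number of curves needed is $\Theta(\log(1/\alpha)+\log\log H)$. In contrast, assigning samples to the nearest curve, as the original algorithm does, can leave drift of order $k^{-1/2}$ for every choice of curves.

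## 1 INTRODUCTION

Most learning methods expect all samples to come from one distribution. Data collected over time often violates this expectation, a phenomenon known as drift. Besides detecting drift, one would like to describe it compactly and to remove it, so that methods for stationary data can be applied to what is left.

Hinder, Artelt and Hammer (2019) showed that drift is the same as dependence between a sample $X$ and its timestamp $T$. From this they derived a decomposition method, $k$-curve-DriFDA. It fits curves $\mu_1,\dots,\mu_k$, gives each sample a label $I$, and returns $X_D=\mu_I(T)$ as the drifting part. They score the result by the dependence that remains between $X-X_D$ and $T$. Their evidence is experimental and does not say what score $k$ curves can reach on general data. Dependence can also be removed by optimal transport (Tabak and Trigila, 2018), but this generally uses a continuum of displacements at each time.

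The purpose of this paper is to find the best possible score. Our starting point is that subtracting one of $k$ vectors cuts a distribution into $k$ pieces and translates them. Removing drift is therefore a fractional form of Tarski's circle squaring problem.

The closest mathematical work is the solution of that problem by Laczkovich (1990, 1992) and its treatment through flows by Marks and Unger (2017). For sets in $\mathbb R^d$ whose boundary has box dimension $d-\alpha$, this approach takes more than $d/\alpha$ random generators and bounds the number of translations exponentially in that number (see Máthé, Noel and Pikhurko, 2022, Section 1.2 and Lemma 2.1). In our setting the Hölder exponent plays the role of $\alpha$. We need only order $\log(1/\alpha)$ translations in total, and we show that this is optimal.

A related line of work writes functions of mean zero as sums of differences $\varphi-\varphi(\cdot+w)$. Three differences suffice in $L^2$ (Meisters and Schmidt, 1972). Bourgain (1986) showed by interpolation that a bounded number suffices in each $L^q$, $1<q<\infty$. Direct interpolation between $L^2$ and $L^\infty$ uses order $q$ differences, and we reduce this to order $\log q$. To our knowledge neither this bound nor the doubly exponential law was known.

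We first define the residual drift of a decomposition and give matching bounds for approximate and exact removal. We then draw consequences for $k$-curve-DriFDA and for tests applied to its residual.

## 2 A THEORY OF DRIFT REMOVAL

Proofs are given in the supplemental material, where auxiliary statements carry the prefix "A".

### 2.1 Definition of a $k$-curve decomposition

Time ranges over an interval of $\mathbb R$. The first definition is that of Hinder et al. (2019).

**Definition 1.** A *drift process* $(p_t,P_T)$ consists of a probability measure $P_T$ on time and a Markov kernel $p_t$ from time to $\mathbb R^d$. We write $(X,T)$ for a pair with $T\sim P_T$ and $X\mid T=t\sim p_t$.

**Definition 2.** A *$k$-curve decomposition* consists of measurable curves $\mu_1,\dots,\mu_k$ in $\mathbb R^d$ and a Markov kernel that draws a label $I\in\{1,\dots,k\}$ given $(X,T)$. Its *residual* is $R=X-\mu_I(T)$. If $r_t$ denotes the law of $R$ given $T=t$, its *residual drift* is
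$$D=\mathrm{TV}(P_{R,T},\,P_R\times P_T)=\int \mathrm{TV}(r_t,P_R)\,dP_T(t).$$

Here $\mathrm{TV}$ is the largest difference between the probabilities of an event. By Theorem 4 of Hinder et al., $D=0$ holds exactly if the residual has no drift.

**Remark 1.** Definition 2 formalizes the criterion by which DriFDA is evaluated (their Section 3.2.3). Labels may be random, like the responsibilities of a mixture model. We do not require the label to be independent of the residual, or the curves to be conditional means, as they would be in a mixture of translated Gaussians. Our lower bounds remain valid under any such restriction.

Fix $d\ge1$ and $\Gamma\ge2$. Let $\mathcal P(\Gamma)$ be the set of probability densities on $[0,1)^d$ with $1/\Gamma\le p\le\Gamma$. For $0<\alpha\le1$ and $H\ge4$, let $\mathcal P(\Gamma,\alpha,H)$ consist of those that also satisfy $|p(x)-p(y)|\le H\|x-y\|_\infty^\alpha$. The letters $c,C$ denote positive constants that depend only on $d$ and $\Gamma$. The same applies to $O(\cdot)$, $\Theta(\cdot)$ and the phrase "sufficiently large".

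### 2.2 Road map

The worst-case residual drift over $\mathcal P(\Gamma)$ depends strongly on the decompositions allowed.

| Curves | Assignment | Least residual drift | Source |
|---|---|---|---|
| arbitrary | nearest curve ($d=1$) | at least $1/(40\sqrt k)$ | Theorem 6 |
| constant in time | arbitrary | at least $60^{-k}/16$ | Theorem 6 |
| arbitrary, or smooth | arbitrary | $\exp(-\exp(\Theta(k)))$ | Theorems 1, 2 |

Theorems 3 and 4 provide the construction. Theorem 5 treats exact removal.

### 2.3 Drift that no number of curves removes

We say that a process has a *single change point* if $T$ is uniform on $[0,1]$, $p_t=p_+$ for $t<1/2$, and $p_t=p_-$ otherwise.

**Theorem 1.** *There is a drift process with a single change point, whose densities take only the values $1/2$ and $3/2$, such that for every $k\ge1$ every $k$-curve decomposition satisfies*
$$D\ge\exp(-e^{14k}).$$

The obstruction is the slow growth of abelian groups, which is also the classical reason why translations admit no paradoxical decompositions. Sums of $O(k)$ offsets form a set of only $e^{O(k)}$ points. We make the region $\{p_+>p_-\}$ contain many translates of every such set, and $k$ offsets cannot carry all the surplus mass out of them.

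### 2.4 Drift removal as transport by few translations

Up to the constant in the inner exponent, Theorem 1 is the worst case.

**Theorem 2.** *For all sufficiently large $k$, every drift process with densities in $\mathcal P(\Gamma)$ has a $k$-curve decomposition with infinitely differentiable curves and*
$$D\le\exp(-e^{ck}).$$

For the construction we identify $[0,1)^d$ with the torus $G=\mathbb R^d/\mathbb Z^d$. We write $\tau_uf(x)=f(x+u)$ and $\nabla_u=1-\tau_u$.

**Definition 3.** For integrable functions $a,b$ on $G$ we write $a\to_k b$ if there are functions $a_1,\dots,a_k\ge0$ and shifts $u_1,\dots,u_k\in G$ with $a=\sum_i a_i$ and $b=\sum_i\tau_{u_i}a_i$ almost everywhere.

**Theorem 3.** *For all sufficiently large $\ell$ and every $p\in\mathcal P(\Gamma)$ there is a function $h$ with $p\to_{C\ell}1+h$ and $\|h\|_1\le2^{-2^\ell}$.*

Performing transports one after another multiplies the numbers of shifts. We therefore split the mass into three portions and move each only once:

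1. The first portion settles all but an exponentially small part of the imbalance.
2. The second spreads that part thinly, using the expansion of small sets in a Hamming cube.
3. The third corrects the resulting small error by means of the following theorem.

**Theorem 4.** *Let $r\ge1$ be an integer, let $q=2^r$, and let $f\in L^q(G)$ have mean zero. Then there are $w_1,\dots,w_{6r}\in G$ and functions $\varphi_i$ with*
$$f=\sum_{i=1}^{6r}\nabla_{w_i}\varphi_i,\qquad\|\varphi_i\|_q\le\sqrt r\,\|f\|_q .$$

Several ideas in the proofs come from earlier work. Flows obtained by telescoping averages over growing boxes are used by Marks and Unger (2017). Choosing random shifts in rounds, so that an exceptional probability is squared in each round, follows the analysis of linear hashing by Alon et al. (1999) and by Jaber, Kumar and Zuckerman (2025). A similar recursion appears in the work of Bourgain (1991) on Besicovitch sets.

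### 2.5 Exact removal of regular drift

Theorem 1 shows that exact removal needs some regularity. Hölder continuity in space suffices, with no regularity in time. Let $k^*(\alpha,H)$ be the least $k$ such that every drift process with densities in $\mathcal P(\Gamma,\alpha,H)$ has a $k$-curve decomposition with $D=0$.

**Theorem 5.** *With $\Lambda=\alpha^{-1}\log_2H$,*
$$\tfrac1{14}\ln\Lambda\le k^*(\alpha,H)\le C\ln\Lambda .$$
*In the upper bound the residual is uniform on $[0,1)^d$ at every time.*

For example, Lipschitz densities that vary on the scale $1/N$ are made exactly stationary by $O(\log\log N)$ curves, and some require this many.

## 3 APPLICATIONS

### 3.1 Limits of $k$-curve-DriFDA

The algorithm of Hinder et al. replaces soft assignments by the $k$-means rule $I\in\arg\min_i\|X-\mu_i(T)\|$. This simplification loses the doubly exponential rate, however well the curves are fitted. The rate is also lost if the curves cannot move.

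**Theorem 6.** *Let $k\ge1$.*

1. *For $d=1$ there is a drift process with a single change point and densities in $\mathcal P(2)$ for which every $k$-curve decomposition with nearest-curve assignment has $D\ge1/(40\sqrt k)$.*
2. *There is a drift process with densities in $\mathcal P(2)$ for which every decomposition with $k$ constant curves has $D\ge60^{-k}/16$.*

Residual drift $\varepsilon$ can thus require order $\varepsilon^{-2}$ curves under the nearest-curve rule, whereas order $\log\log(1/\varepsilon)$ curves suffice with the best assignment.

### 3.2 Testing the residual

In practice a decomposition is judged from $n$ independent copies of $(R,T)$, for instance by an independence test.

**Corollary 1.** *For sufficiently large $n$, every drift process with densities in $\mathcal P(\Gamma)$ has a decomposition with at most $C\ln\ln n$ curves on whose residual every independence test of level $\beta$ rejects with probability at most $\beta+1/n$.*

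*Conversely, for the process of Theorem 1 and any sequence of decompositions with at most $\frac1{15}\ln\ln n$ curves, there are independence tests whose level tends to $0$ and whose power tends to $1$.*

A residual that passes every test with few curves is therefore no evidence that the data consists of a few moving clusters.

## 4 DISCUSSION

We have shown that the optimal residual drift decays doubly exponentially in the number of curves. We have also determined, up to a constant factor, how many curves remove Hölder drift exactly. The nearest-curve rule falls far short of these limits.

The results concern the distributions themselves. The constructions use knowledge of $p_t$, and we do not address learning them from samples. The curves in Theorem 5 are only shown to be measurable, and our constants grow exponentially with $d$. It remains open what happens for densities that are not bounded below, and how much is gained if the pieces may also be rescaled.

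## A SUPPLEMENTAL MATERIAL

We write $|A|$ for the Lebesgue measure of $A$. To *clip* a function at $\lambda$ means to project its values onto $[-\lambda,\lambda]$.

We use McDiarmid's (1989) inequality in the following form. If a function of $N$ independent variables changes by at most $b$ when one variable changes, then it falls more than $s$ below its mean with probability at most $\exp(-2s^2/(Nb^2))$.

### A.1 Drift that no number of curves removes

For a process with a single change point, $2D$ is the sum of the averages of $\mathrm{TV}(r_t,P_R)$ over the two halves of $[0,1]$. Hence there are times $s<1/2\le t$ with
$$\mathrm{TV}(r_s,r_t)\le2D.\tag{1}$$

**Lemma A.1.** *Let $M\ge900$ be an integer and $N=M^{6M}$. There is a union $E_M\subset\mathbb R/\mathbb Z$ of cells $[j/N,(j+1)/N)$ such that $|E_M|\le2/M$ and every set $F$ of at most $M$ points satisfies*
$$|\{x:x+F\subset E_M\}|\ge\tfrac12M^{-2M}.$$

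*Proof.* Select each cell independently with probability $1/M$. By Markov's inequality, the selected set has measure greater than $2/M$ with probability at most $1/2$.

For a nonempty $\Phi\subset\mathbb Z/N\mathbb Z$ with at most $2M$ elements, let $Y_\Phi$ be the fraction of indices $j$ for which all cells in $j+\Phi$ are selected. Its mean is at least $M^{-2M}$, and one cell affects it by at most $2M/N$. Thus
$$\mathbb P\big(Y_\Phi<\tfrac12M^{-2M}\big)\le\exp(-M^{2M-2}/8).$$
There are at most $N^{2M}=\exp(12M^2\ln M)$ sets $\Phi$, so these probabilities sum to less than $1/2$. Fix a selection for which none of the bad events occurs.

If $x$ lies in cell $j$, then $x+u$ lies in cell $j+\lfloor Nu\rfloor$ or in the next one. The claim follows by taking $\Phi=\{\lfloor Nu\rfloor,\lfloor Nu\rfloor+1:u\in F\}$. ∎

**Lemma A.2.** *Let $M=900^k$. Let $f:\mathbb R/\mathbb Z\to[-\frac12,\frac12]$ have mean zero and equal $\frac12$ on $E_M$. For the process with a single change point and $p_\pm(x)=1\pm f(x_1)$, every $k$-curve decomposition has $D\ge\exp(-e^{14k})$.*

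*Proof.* Take $s,t$ as in (1). Project everything onto the first coordinate modulo one, which preserves (1). Put $U=\{\mu_i(s)\}_i$, $U'=\{\mu_i(t)\}_i$ and $S=U'-U$. For every Borel set $Z$,
$$p_+(Z)\le r_s(Z-U)\le r_t(Z-U)+2D\le p_-(Z+S)+2D.\tag{2}$$

Let $F_n$ be the set of sums of $n$ elements of $S$, with $F_0=\{0\}$, and let $F=\bigcup_{n\le10k}F_n$. There are $\binom{11k}{k}$ multisets of size at most $10k$ from $k$ types, so
$$\#F\le\binom{11k}{k}^2\le(11e)^{2k}\le M.$$
Put $Z_0=\{x:x+F\subset E_M\}$ and $Z_n=Z_0+F_n$. For $n\le10k$ we have $Z_n\subset E_M$ and $0<|Z_0|\le|Z_n|\le M|Z_0|$. For $n<10k$, inequality (2) gives
$$\tfrac32|Z_n|\le\tfrac12|Z_{n+1}|+2D.$$

If $4D\le|Z_0|$, this implies $|Z_{n+1}|\ge2|Z_n|$, and hence $1024^k\le900^k$, which is false. Therefore
$$D>\tfrac14|Z_0|\ge\tfrac18M^{-2M}\ge\exp(-M^2)\ge\exp(-e^{14k}).\qquad∎$$

**Proof of Theorem 1.** The union of the sets $E_{900^k}$, $k\ge1$, has measure at most $2/899$. Enlarge it to a Borel set $E$ of measure $1/2$. Lemma A.2 applies to $f=1_E-\frac12$ for every $k$. ∎

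### A.2 Drift removal as transport by few translations

The relation $\to_k$ preserves integrals. It is also additive: $a\to_kb$ and $a'\to_{k'}b'$ imply $a+a'\to_{k+k'}b+b'$.

**Lemma A.3.** *If $a-b=\sum_{i=1}^n\nabla_{w_i}\varphi_i$ with $|\varphi_i|\le\lambda$ and $a\ge2n\lambda$, then $a\to_{n+1}b$.*

*Proof.* Use the piece $\varphi_i+\lambda\ge0$ with shift $w_i$, and the piece $a-\sum_i(\varphi_i+\lambda)\ge0$ with shift $0$. ∎

#### A.2.1 Sums of few differences

The letter $L$ ranges over $1,2,4,\dots$. The *box averages* of shifts $w_1,\dots,w_n$ are the operators
$$A_L=\prod_{i=1}^nA_{L,i},\qquad A_{L,i}=\frac1L\sum_{j=0}^{L-1}\tau_{jw_i}.$$
Averages of translations commute and do not increase any $L^q$ norm.

**Lemma A.4.** *Let $1\le q\le\infty$ and suppose $\Sigma=\frac12\sum_LL\|A_Lf\|_q<\infty$. Then $f=\sum_i\nabla_{w_i}\varphi_i$ with $\|\varphi_i\|_q\le\Sigma$.*

*Proof.* Put $B_{L,i}=(1+\tau_{Lw_i})/2$. Then $A_{2L}=A_L\prod_iB_{L,i}$ and $1-B_{L,i}=\frac L2\nabla_{w_i}A_{L,i}$. Hence
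$$A_Lf-A_{2L}f=\sum_i\nabla_{w_i}\Big(\frac L2\,A_{L,i}\prod_{j<i}B_{L,j}\;A_Lf\Big).$$
Sum over $L$, using $A_1f=f$ and $\|A_Lf\|_q\to0$. ∎

**Lemma A.5.** *If $f\in L^{2^r}(G)$ has mean zero, there are $6r$ shifts whose box averages satisfy, for all $L$,*
$$\|A_Lf\|_{2^r}\le\sqrt r\,L^{-2}\|f\|_{2^r}.$$

*Proof.* We may assume $\|f\|_{2^r}=1$ and $L\ge2$. We use the following observation. If $Y_2,Y_4,Y_8,\dots$ are nonnegative random variables of mean at most one, then $\mathbb E\sum_LY_L/L\le1$. So some outcome has $Y_L\le L$ for all $L$.

We choose the shifts in $r$ blocks of six. Let $g_{j,L}$ be the box average of $f$ for the first $j$ blocks, and put $b_{j,L}=\|g_{j,L}\|_{2^j}^2$. We arrange that
$$b_{j,L}\le j\,L^{-6}\,L^{2-2^{1-j}}\quad\text{for all }L.\tag{3}$$
For $j=r$ this proves the lemma.

Let $x\in G$ and $w\in G^6$ be independent and uniform. For distinct $\nu,\nu'\in\{0,\dots,L-1\}^6$, the points $x+\nu\cdot w$ and $x+\nu'\cdot w$ are independent and uniform, because $(\nu-\nu')\cdot w$ is uniform. A random first block therefore gives $\mathbb E\,b_{1,L}=L^{-6}\|f\|_2^2\le L^{-6}$. The observation yields (3) for $j=1$.

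Suppose $j<r$ blocks are fixed. Put $q=2^j$ and $g=g_{j,L}$, and let $w$ be the next block. Then
$$g_{j+1,L}(x)^2\le L^{-12}\sum_{\nu,\nu'}|g(x+\nu\cdot w)|\,|g(x+\nu'\cdot w)|.$$
In $L^q(dx\,dw)$, a term with $\nu\ne\nu'$ has norm $\|g\|_q^2=b_{j,L}$. A term with $\nu=\nu'$ has norm $\|g\|_{2q}^2\le1$. Minkowski's inequality gives
$$\mathbb E_w\,b_{j+1,L}^{\,q}\le(b_{j,L}+L^{-6})^q.$$
By the observation, some $w$ satisfies $b_{j+1,L}\le L^{2^{-j}}(b_{j,L}+L^{-6})$ for all $L$. This gives (3) for $j+1$. ∎

**Proof of Theorem 4.** Combine Lemmas A.4 and A.5 with $\sum_LL^{-1}=2$. ∎

#### A.2.2 Moving most of the mass

Let $\|f\|_\psi=\inf\{\sigma>0:\int\exp(f^2/\sigma^2)\le2\}$ be the sub-Gaussian norm. We have
$$\|f\|_1\le\|f\|_\psi\le2\|f\|_\infty,\qquad|\{|f|>\lambda\}|\le2\exp(-\lambda^2/\|f\|_\psi^2).$$
Independent centered random variables satisfy $\|\sum_jY_j\|_\psi^2\le C_0^2\sum_j\|Y_j\|_\psi^2$ with an absolute constant $C_0$ (Vershynin, 2018, Proposition 2.6.1).

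An *$m$-average* is an operator $P=\frac1m\sum_{j=1}^m\tau_{v_j}$. Note that $a\to_mPa$ for every $a\ge0$.

**Lemma A.6.** *For every bounded $f$ of mean zero and every $m$, there is an $m$-average with $\|Pf\|_\psi\le C_0m^{-1/2}\|f\|_\psi$.*

*Proof.* Assume $f\neq0$ and let $\sigma$ be the right-hand side. If $x,v_1,\dots,v_m$ are independent and uniform, the variables $f(x+v_j)$ are independent and centered. Hence $\mathbb E_v\int\exp((Pf)^2/\sigma^2)\le2$, and some choice of $v$ makes the integral at most $2$. ∎

From now on $\kappa=1/(4\Gamma)$, so that $p\ge4\kappa$ for $p\in\mathcal P(\Gamma)$.

**Lemma A.7.** *For $p\in\mathcal P(\Gamma)$ and $n\ge1$ there are $a',b':G\to[0,\Gamma]$ with $\int a'=\int b'\le7\Gamma2^{-n}$ and*
$$p-2\kappa-a'\ \to_{Cn}\ 1-2\kappa-b'.$$

*Proof.* Put $f_0=p-1$ and $\lambda_j=\kappa2^{-j-1}$. By Lemma A.6 we can choose averages $P_1,\dots,P_n$ such that $f_j=P_jf_{j-1}$ satisfies $\|f_j\|_\psi\le\lambda_j/\sqrt n$. Here $P_1$ uses $O(n)$ shifts. Each later average only has to halve the norm and uses $O(1)$ shifts.

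Let $g_j$ be $f_j$ clipped at $\lambda_j$. Since $|f_j|\le\Gamma$, we have $\|f_j-g_j\|_1\le2\Gamma e^{-n}$. Split $p-2\kappa$ into the following nonnegative parts:

- $p-3\kappa$, which we move by $P_1$;
- $\lambda_j+g_j$ for $1\le j<n$, which we move by $P_{j+1}$;
- $\kappa-\sum_{1\le j<n}(\lambda_j+g_j)$, which stays in place.

This gives $p-2\kappa\to_{Cn}1-2\kappa+h$, where
$$h=f_1+\sum_{j=1}^{n-1}(P_{j+1}g_j-g_j)=f_n+\sum_{j=1}^{n-1}(1-P_{j+1})(f_j-g_j).$$
Thus $\|h\|_1\le2^{-n}+4n\Gamma e^{-n}\le7\Gamma2^{-n}$.

At each point $y$ with $h(y)>0$, multiply all mass arriving at $y$ by $(1-2\kappa)/(1-2\kappa+h(y))$. Let $a'\le p$ be the density of the mass that is no longer sent. The new image is $1-2\kappa-b'$ with $b'=\max(-h,0)\le1$. Conservation of mass gives $\int a'=\int b'\le\|h\|_1$. ∎

#### A.2.3 Spreading the remaining mass

For $\ell\ge2$ put $K=4+8\Gamma^2\ge36$ and $\theta=\kappa K^{-\ell}/6$. Equip $\Omega=\{1,\dots,m\}^\ell$ with the uniform probability measure, and identify nonnegative functions on $\Omega$ with the measures they define. Call two points *adjacent* if they differ in at most one coordinate.

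**Lemma A.8.** *Let $a,b$ be functions on $\Omega$ with equal means. Suppose each is the sum of a constant in $[\kappa-2\theta,\kappa+2\theta]$ and a function with values in $[0,\Gamma]$ and mean at most $2\theta$. Then $a$ and $b$ have a coupling supported on adjacent pairs.*

*Proof.* Let $S\subset\Omega$ have measure $s\le1/2$, and let $\mathcal N(S)$ be the set of points adjacent to a point of $S$. Let $s_i$ be the measure of the union of the lines in direction $i$ that meet $S$. The Loomis–Whitney (1949) inequality states that $s^{\ell-1}\le\prod_is_i$. Hence $\mathcal N(S)$ has measure at least $s^{1-1/\ell}$.

We claim that
$$(\kappa+2\theta)s+\min(\Gamma s,2\theta)\le(\kappa-2\theta)s^{1-1/\ell}.\tag{4}$$
If $s\le K^{-\ell}$, the right side is at least $\kappa Ks/2=(2\kappa+\Gamma)s$, which suffices. Otherwise it suffices to show $s^{1-1/\ell}-s\ge6\theta/\kappa=K^{-\ell}$. This function of $s$ is concave. Its value at $K^{-\ell}$ is $(K-1)K^{-\ell}$, and its value at $1/2$ is $(2^{1/\ell}-1)/2\ge1/(4\ell)$. Both are at least $K^{-\ell}$, which proves (4).

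By (4), $a(S)\le b(\mathcal N(S))$ and $b(S)\le a(\mathcal N(S))$ whenever $S$ has measure at most $1/2$. If $S$ is larger, apply the second inequality to $S'=\Omega\setminus\mathcal N(S)$. Since $\mathcal N(S')$ is disjoint from $S$, we get $b(S')\le a(\Omega\setminus S)$. The total masses agree, so $a(S)\le b(\mathcal N(S))$ again.

By the weighted form of Hall's theorem (Gale, 1957), this inequality for all $S$ is equivalent to the existence of the coupling. ∎

**Lemma A.9.** *For $p\in\mathcal P(\Gamma)$ and $\ell\ge2$ there are $h_1,h_2$ with*
$$p-\kappa\ \to_{C\ell}\ 1-\kappa+h_1+h_2,\qquad\|h_1\|_\infty\le2\theta,\qquad\|h_2\|_1\le2\Gamma\exp(-4^\ell).$$

*Proof.* Apply Lemma A.7 with $n=O(\ell)$ so large that $g=a'+b'$ has $\int g\le\theta$. Fix $m$, depending only on $\Gamma$, with $C_0m^{-1/2}\le\kappa/(48\Gamma K)$. Apply Lemma A.6 $\ell$ times, starting from $\|g-\int g\|_\psi\le4\Gamma$. We obtain $m$-averages with shifts $v_{i,j}$, $i\le\ell$, $j\le m$, whose product $Q$ satisfies
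$$\Big\|Qg-\int g\Big\|_\psi\le\theta2^{-\ell}.$$
Hence $B=\{y:Qg(y)>2\theta\}$ has measure at most $2\exp(-4^\ell)$.

For $\omega\in\Omega$ put $z(\omega)=\sum_iv_{i,\omega_i}$. Then $Qg(y)$ is the mean of $g(y+z(\omega))$ over $\Omega$. Let $\Delta=Q(a'-b')$, so that $|\Delta|\le2\theta$ outside $B$. For $y\notin B$, Lemma A.8 gives a coupling $\pi_y$ on adjacent pairs between the functions
$$\omega\mapsto\kappa+a'(y+z(\omega))\qquad\text{and}\qquad\omega\mapsto\kappa+\Delta(y)+b'(y+z(\omega)).$$
We take the coupling of least Euclidean norm, which is measurable in $y$. For $y\in B$, let $\pi_y$ be the diagonal coupling of the first function with itself.

For adjacent $\omega,\omega'$, the difference $u=z(\omega)-z(\omega')$ takes at most $\ell m^2$ values. For each of them define
$$a_u(x)=\sum_{\omega,\omega':\ z(\omega)-z(\omega')=u}\pi_{x-z(\omega)}(\omega,\omega').$$
The first marginals give $\sum_ua_u=\kappa+a'$. The second marginals give
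$$\sum_ua_u(x+u)=\sum_{\omega,\omega'}\pi_{x-z(\omega')}(\omega,\omega')=\kappa+b'(x)+h_1(x)+h_2(x),$$
where
$$h_1(x)=\mathbb E_\omega\,(\Delta1_{G\setminus B})(x-z(\omega)),\qquad h_2(x)=(a'-b')(x)\,\mathbb E_\omega1_B(x-z(\omega)).$$
These satisfy $\|h_1\|_\infty\le2\theta$ and $\|h_2\|_1\le\Gamma|B|$. Adding this transport to that of Lemma A.7 proves the claim. ∎

#### A.2.4 Completing the construction

**Proof of Theorem 3.** Take $h_1,h_2$ from Lemma A.9. Conservation of mass gives $\int h_1=-\int h_2$. Put $f=h_1-\int h_1$, $q=2^\ell$ and $\lambda=\kappa/(12\ell)$. By Theorem 4, $f=\sum_{i\le6\ell}\nabla_{w_i}\varphi_i$ with
$$\|\varphi_i\|_q\le4\theta\sqrt\ell\le\lambda/2,$$
where we used $16\ell^{3/2}\le K^\ell$. Let $\tilde\varphi_i$ be $\varphi_i$ clipped at $\lambda$. Then
$$\|\varphi_i-\tilde\varphi_i\|_1\le\lambda\,(\|\varphi_i\|_q/\lambda)^q\le\lambda2^{-q}.$$
Lemma A.3, applied to the $\tilde\varphi_i$, gives $\kappa\to_{6\ell+1}\kappa-f+h_3$ with $\|h_3\|_1\le\kappa2^{-q}$.

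Adding this to Lemma A.9 yields $p\to_{C\ell}1+h$ with $h=h_2-\int h_2+h_3$. Finally,
$$\|h\|_1\le4\Gamma\exp(-4^\ell)+\kappa2^{-q}\le2^{-q}$$
for sufficiently large $\ell$. ∎

**Remark A.1 (from the torus to $\mathbb R^d$).** Let $X$ have density $p$ and suppose $p\to_kb$, with shifts represented in $[0,1)^d$. Draw the label $i$ with probability $a_i(X)/p(X)$. Append to the label the vector $\zeta\in\{0,1\}^d$ for which $X-u_i+\zeta\in[0,1)^d$. This gives $2^dk$ offsets $u_i-\zeta$ in $\mathbb R^d$ and a residual with density $b$.

**Proof of Theorem 2.** Let $\varepsilon=2^{-2^\ell}$. Cover $\mathcal P(\Gamma)$ by countably many $L^1$-balls of radius $\varepsilon$ with centers $p^{(j)}\in\mathcal P(\Gamma)$. The maps $t\mapsto\mathrm{TV}(p_t,p^{(j)})$ are measurable, being suprema over a countable algebra of sets. So time can be partitioned into Borel sets such that $\|p_t-p^{(j)}\|_1\le\varepsilon$ on the $j$-th set.

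Inside finitely many of these sets choose compact sets $W_j$ of total $P_T$-measure at least $1-\varepsilon$. On $W_j$ use the offsets and the assignment that Theorem 3 and Remark A.1 provide for $p^{(j)}$. The $W_j$ are disjoint and compact, so the offsets extend to $O(\ell)$ smooth curves. At all other times use the label $1$.

Let $\mathcal U$ be the uniform law on the cube. On each $W_j$ we have $\mathrm{TV}(r_t,\mathcal U)\le\varepsilon$. Hence $\int\mathrm{TV}(r_t,\mathcal U)\,dP_T\le2\varepsilon$, and by convexity $\mathrm{TV}(P_R,\mathcal U)\le2\varepsilon$. Thus $D\le4\varepsilon$. Taking $\ell$ proportional to $k$ completes the proof. ∎

### A.3 Exact removal of regular drift

**Proof of Theorem 5, lower bound.** Let $1\le k\le\frac1{14}\ln\Lambda$, $M=900^k$ and $N=M^{6M}$. Then $\log_2N\le M^2\le\Lambda$, so $N^\alpha\le H$. On $\mathbb R/\mathbb Z$ put
$$g(x)=\max\big(0,\,1-N\operatorname{dist}(x,E_M)\big),\qquad f=\frac{g-\int g}{2(1-\int g)}.$$
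We have $\int g\le6/M\le1/2$. So $f$ has mean zero, takes values in $[-\frac12,\frac12]$ and equals $\frac12$ on $E_M$. Moreover,
$$|f(x)-f(y)|\le\min(1,N|x-y|)\le H|x-y|^\alpha.$$
The densities $1\pm f(x_1)$ thus belong to $\mathcal P(\Gamma,\alpha,H)$, and Lemma A.2 shows that $k$ curves leave $D>0$. ∎

**Proof of Theorem 5, upper bound.** Since $H\ge4$, we have $\Lambda\ge2$ and $1/\alpha\le\Lambda/2$. Choose a sufficiently large integer $r=O(\ln\Lambda)$ such that $r\ge3$ and $q=2^r\ge4dr\Lambda$. Put
$$\eta=2^{-r},\qquad n=\big\lceil(H/\eta)^{1/\alpha}\big\rceil.$$
Then $\log_2n\le1+\Lambda+r/\alpha\le r\Lambda$. We first show that $p\to_{Cr}1$ for every $p\in\mathcal P(\Gamma,\alpha,H)$.

*Step 1: reduction to a uniformly small error.* The density $(p-\kappa)/(1-\kappa)$ lies in $\mathcal P(2\Gamma)$. Theorem 3 gives $p-\kappa\to_{Cr}1-\kappa+h$ with $\|h\|_1\le2^{-q}$.

Let $\Pi$ average a function over each cell of the grid of side $1/n$. Then $a\to_kb$ implies $\Pi a\to_{2^dk}\Pi b$. To see this, round the start and end of every move down to the grid, and add to both the same independent uniform vector from $[0,1/n)^d$. Each original shift produces at most $2^d$ grid shifts. Hence
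$$\Pi p-\kappa\ \to_{Cr}\ 1-\kappa+\Pi h.\tag{5}$$

It remains to transport $a=\kappa+p-\Pi p$ to $b=\kappa-\Pi h$. We have
$$\|p-\Pi p\|_\infty\le Hn^{-\alpha}\le\eta,\qquad\|\Pi h\|_\infty\le n^d2^{-q}\le\eta.$$
So $f=a-b$ has mean zero and $\|f\|_\infty\le2\eta$. Inside each cell it is $\alpha$-Hölder with constant $H$.

*Step 2: two shifts for the cell boundaries.* Let $\gamma=2^{1/3}$. Consider $\xi=j_0+j_1\gamma+j_2\gamma^2$ with integer coefficients, not all zero, such that $|j_1|,|j_2|<L$ and $|\xi|\le1/2$. The two other conjugates of $\xi$ have modulus at most $7L$, and the product of all three is a nonzero integer. Thus $|\xi|\ge1/(49L^2)$. Consequently the $L^2$ numbers $j_1\gamma+j_2\gamma^2$ with $0\le j_1,j_2<L$ are at least $1/(49L^2)$ apart modulo one.

Let $A'_L$ be the box averages of the two shifts $\frac\gamma n(1,\dots,1)$ and $\frac{\gamma^2}n(1,\dots,1)$. For each $L$ put
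$$\delta=\frac{L^{-2/\alpha}}{100n},\qquad V=\{x:\ nx_i\bmod1\in[1-n\delta,1)\text{ for some }i\}.$$
Since $n\delta<1/(49L^2)$, for each $i$ at most one point of a box satisfies the condition. Therefore $A'_L1_V\le dL^{-2}$ everywhere.

*Step 3: uniform decay of box averages.* Let $A_L$ be the box averages that Lemma A.5 provides for $f$. Let $S_\delta g(x)$ be the mean of $g$ over $x+[0,\delta)^d$. By Jensen's inequality and the choice of $q$,
$$\|S_\delta g\|_\infty\le\delta^{-d/q}\|g\|_q=(100n)^{d/q}L^{2d/(\alpha q)}\|g\|_q\le2L^{1/2}\|g\|_q.$$
For $x\notin V$ the set $x+[0,\delta)^d$ lies in one cell, and $H\delta^\alpha\le\eta L^{-2}$. Hence $|f-S_\delta f|\le\eta L^{-2}+4\eta1_V$. It follows that
$$\|A_LA'_Lf\|_\infty\le\|S_\delta A_Lf\|_\infty+\big\|A'_L|f-S_\delta f|\big\|_\infty\le(4\sqrt r+1+4d)\,\eta\,L^{-3/2}.$$

By Lemma A.4, $f$ is a sum of $6r+2$ differences of functions bounded by $\lambda=2(4\sqrt r+1+4d)2^{-r}$. For sufficiently large $r$ we have $2(6r+2)\lambda\le\kappa-\eta\le a$. Lemma A.3 gives $a\to_{6r+3}b$. Adding (5) yields $p\to_k1$ with $k=O(r)$ independent of $p$.

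*Step 4: measurability in time.* The set $\mathcal P(\Gamma,\alpha,H)$ is compact in the uniform norm. The set of functions with values in $[0,\Gamma]$ is compact and metrizable in the weak topology of $L^2(G)$, and on it $(u,g)\mapsto\tau_ug$ is jointly continuous. So the tuples $(p,(u_i)_{i\le k},(a_i)_{i\le k})$ that witness $p\to_k1$ form a compact metric space.

By Step 3 this space projects onto $\mathcal P(\Gamma,\alpha,H)$. A continuous surjection between compact metric spaces has a Borel right inverse. The map $t\mapsto p_t$ is Borel, because the integrals over rational boxes are countably many continuous functions that separate the points of $\mathcal P(\Gamma,\alpha,H)$.

We obtain measurable shifts $u_i(t)$ and a Markov kernel $t\mapsto(a_i(t)\,dx)_{i\le k}$ for the sample and its label. Remark A.1 turns these into a decomposition with $O(\ln\Lambda)$ curves whose residual is uniform at every time. ∎

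### A.4 Limits of $k$-curve-DriFDA

**Proof of Theorem 6, part 1.** Let $f$ take independent uniform signs $\sigma_1,\dots,\sigma_N$ on the $N$ equal cells of $[0,1)$. A *configuration* consists of two partitions $(J_i)$, $(J'_i)$ of $[0,1)$ into $k$ possibly empty intervals, together with shifts $u_i,u'_i\in\mathbb R/\mathbb Z$. Put
$$W=\Big\|\sum_i\tau_{u_i}\big[1_{J_i}(1+f/4)\big]-\sum_i\tau_{u'_i}\big[1_{J'_i}(1-f/4)\big]\Big\|_1.$$

At a point $y$, the function inside the norm is a nonrandom number plus $\frac14\sum_jn_j(y)\sigma_j$. The $n_j(y)$ are nonnegative integers whose sum $m(y)$ satisfies $m\le2k$ and $\int m=2$. Khinchin's inequality (Szarek, 1976) gives
$$\mathbb E\Big|\sum_jn_j\sigma_j\Big|\ge\Big(\tfrac12\sum_jn_j^2\Big)^{1/2}\ge\sqrt{m/2}\ge\frac m{2\sqrt k}.$$
Adding a constant to a symmetric random variable does not decrease its mean absolute value. Thus $\mathbb EW\ge1/(4\sqrt k)$. One sign affects $W$ by at most $1/N$, so
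$$\mathbb P\big(W<1/(8\sqrt k)\big)\le\exp(-N/(32k)).$$

Rounding all endpoints and shifts to multiples of $N^{-2}$ changes $W$ by $O(k/N)$, since each of the $2k$ functions has variation $O(N)$. There are at most $(N^2+1)^{4k}$ rounded configurations. Also, $\int f\to0$ in probability as $N\to\infty$. For $N$ large in terms of $k$, we can therefore fix signs such that $W\ge1/(9\sqrt k)$ for every configuration and $|\int f|\le1/(45\sqrt k)$.

Take $p_\pm=1\pm\frac14(f-\int f)\in\mathcal P(2)$. On the line, the nearest-curve rule subtracts a constant on each of at most $k$ intervals, up to a null set. So for $s<1/2\le t$, the laws $r_s$ and $r_t$ reduced modulo one are at $L^1$-distance at least
$$\frac1{9\sqrt k}-\frac12\Big|\int f\Big|\ge\frac1{10\sqrt k}.$$
Hence $\mathrm{TV}(r_s,r_t)\ge1/(20\sqrt k)$, and (1) gives the claim. ∎

**Proof of Theorem 6, part 2.** Let $J=60^k$ and let $T$ be uniform on $[0,1]$. Divide time into $2J$ equal intervals $B_{n,\pm}$, $1\le n\le J$. On $B_{n,\pm}$ put $p_t(x)=1\pm\frac12\cos(2\pi nx_1)$.

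Let $u_1,\dots,u_k$ be the first coordinates of the constant curves. By Dirichlet's approximation theorem, some $1\le n\le J$ has $\operatorname{dist}(nu_i,\mathbb Z)\le1/60$ for all $i$. Consider
$$g(x,t)=\cos(2\pi nx_1)\,\big(1_{B_{n,+}}-1_{B_{n,-}}\big)(t).$$
This function is bounded by one and has mean zero under $P_R\times P_T$. On the other hand,
$$\mathbb E\,g(R,T)\ge\frac1J\Big(\frac14-\frac{2\pi}{60}\Big)\ge\frac1{8J}.$$
Hence $D\ge1/(16J)$. ∎

### A.5 Testing the residual

**Proof of Corollary 1.** By Theorem 2, $O(\ln\ln n)$ curves give $D\le n^{-2}$. The law of $n$ copies of $(R,T)$ is then within total variation $1/n$ of $(P_R\times P_T)^n$, which satisfies the null hypothesis. This proves the first claim.

For the converse, Theorem 1 gives $D\ge\exp(-(\ln n)^{14/15})$, so $nD^2\to\infty$. Choose a set $A$ with $P_{R,T}(A)-(P_R\times P_T)(A)=D$. Average the quantity
$$1_A(R_{2j},T_{2j})-1_A(R_{2j},T_{2j-1})$$
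over $j\le\lfloor n/2\rfloor$, and reject if the average exceeds $D/2$. The summands are independent and bounded by one. Their mean is $0$ under every law for which data and time are independent, and it is $D$ under $P_{R,T}$. By Chebyshev's inequality, both error probabilities are at most $4/(\lfloor n/2\rfloor D^2)$, which tends to $0$. ∎
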